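\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\EL}{\operatorname{EL}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{\Gamma}}

\begin{document}
\title[Strong property (T) for universal lattices of large rank]{Uniform convergence of products of projections and strong property (T) for universal lattices of large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove that $\SL_n(\Z[x_1,\dots,x_m])$ has Lafforgue's strong property (T) whenever $n\geq 3\cdot 36^m$. Combined with a recent theorem of Yao on $\SL_3(\Z)$, the proof gives, for the same $n$, strong property (T) with respect to all Banach spaces of non-trivial type.
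\end{abstract}
\maketitle

\section{Introduction}

A finitely generated group with word length $\ell$ has property (T) if the projection on the invariant vectors of a unitary representation is a uniform limit of elements of the group ring. Lafforgue's strong property (T) \cite{Laf08,Laf09} asks for the same in all representations with $\Vert\pi(g)\Vert\leq ce^{s\ell(g)}$, where $s>0$ is fixed and $c$ is arbitrary. It holds for higher rank simple groups over local fields \cite{Laf08,Liao,dLdlS} and, by a theorem of de la Salle \cite{dlS}, for their lattices. It fails for infinite hyperbolic groups \cite{Laf08}.

The universal lattices $\SL_n(\Z[x_1,\dots,x_m])$, $n\geq3$, are generated by elementary matrices \cite{Sus}. They map onto the elementary group $\EL_n(R)$ of every commutative ring $R$ with $m$ generators. Shalom \cite{Sh06} and Vaserstein \cite{Vas} proved property (T) for them, and Ershov and Jaikin-Zapirain \cite{EJ} gave a proof by angles between subspaces. Mimura \cite{Mim11} treated uniformly bounded representations for $n\geq4$, and Oppenheim \cite{OSt} treated isometric actions on uniformly convex spaces. To our knowledge, strong property (T) has not been established for any universal lattice with $m\geq1$. A related question on $\EL_4$ over rings is asked in \cite[Question 7]{CK}.

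Oppenheim's angle criteria for products and averages of projections \cite{ORobust,OAngle} allow representations that are not uniformly bounded. They need the norms of the projections to be close to $1$. In group terms this restricts $c$, and the outcome in \cite{ORobust} is a weaker property, robust property (T), for Steinberg groups over $\mathbb F_q[x_1,\dots,x_m]$ with $q$ large. In this paper we prove uniform convergence for products of projections attached to root subgroups, for every $c$ and over $\Z$. The result is stated for admissible classes of Banach spaces (Definition \ref{admissible}), of which the Hilbert spaces are the basic example.

\begin{theorem}\label{main}
Let $\cE$ be an admissible class with respect to which $\SL_3(\Z)$ has strong property (T). Let $R$ be a commutative unital ring generated by $m\geq1$ elements, and let $n\geq3\cdot36^m$. Then $\EL_n(R)$ and $\EL_n(R)\ltimes R^n$ have strong property (T) with respect to $\cE$.
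\end{theorem}

The group $\SL_3(\Z)$ has strong property (T) with respect to Hilbert spaces by \cite[Theorem 1.1]{dlS}, and with respect to all Banach spaces of non-trivial type by Yao's recent preprint \cite{Yao}. Hence we get the following, where the fixed point statement is the usual consequence (see \cite{Laf09} or \cite[Proposition 1.9]{ORobust}).

\begin{corollary}
Let $m\geq 1$ and $n\geq3\cdot36^m$. Then $\SL_n(\Z[x_1,\dots,x_m])$ has strong property (T). By \cite{Yao}, it has this property with respect to all Banach spaces of non-trivial type, and each of its affine isometric actions on such a space has a fixed point.
\end{corollary}

We do not treat smaller $n$ or non-commutative rings. The proof adds one variable at a time, as Shalom did for relative property (T) \cite{Sh99}. Its parts are related to earlier work as follows.
\begin{itemize}
\item Averaging over polynomials of degree $k$ in the new variable is a product of about $k$ commuting projections, whose norms depend on $c$. We show that the exponential growth rate of this product is $O(s)$, whatever $c$ is (Theorem \ref{long}). This is the main new point. It rests on an angle bound in a Heisenberg group, which we prove by computing a spectral radius one central character at a time.
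\item We then show that a product of six such projections converges as the degrees grow (Theorem \ref{hexagon}). The pattern of moves is the one of Oppenheim \cite{OSL,OSt}, which is modelled on Lafforgue's argument.
\item To pass from a relative property to a global one (Theorem \ref{synthesis}), we study the spectrum of an operator that commutes with a Levi subgroup. This is a spectral substitute for the minimal distance arguments of Shalom \cite{Sh06} and Mimura \cite{Mim15}, which use isometric actions.
\end{itemize}

\section{Kazhdan projections - definitions and the case of the integers}

\begin{definition}\label{admissible}
A class $\cE$ of complex Banach spaces of non-trivial type is admissible if it contains $\mathbb C$ and is closed under closed subspaces, duals, $\ell^2$-sums, ultrapowers and $X\mapsto L^2(\Omega;X)$.
\end{definition}

\begin{remark}
The spaces whose $K$-convexity constant is at most a given number $\geq 1$ form an admissible class. By Pisier's theorem \cite{Pis}, every space of non-trivial type belongs to one of these classes.
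\end{remark}

We fix an admissible class $\cE$. Let $G$ be a finitely generated group with word length $\ell$, and let $s>0$, $c\geq1$. By a \emph{representation} we mean one on a space $X\in\cE$ with $\Vert g\Vert\leq ce^{s\ell(g)}$. Let $\cB=C_{s,c}(G)$ be the completion of $\mathbb C[G]$ for the supremum of the norms in all representations. A suitable $\ell^2$-sum is a \emph{universal} representation, i.e., one that is isometric on $\cB$. We write $\varepsilon:\cB\to\mathbb C$ for the augmentation, and $\cB(H)$ for the closure of $\mathbb C[H]$ when $H\leq G$. By duality, $g\mapsto g^{-1}$ extends to a linear isometric anti-automorphism $T\mapsto\check T$ of $\cB$.

\begin{definition}
A Kazhdan projection of $H\leq G$ is an element $P_H\in\cB(H)$ with $\varepsilon(P_H)=1$ and $hP_H=P_H$ for all $h\in H$. The group $G$ has strong property (T) with respect to $\cE$ if there is $s>0$ such that $P_G$ exists for every $c$.
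\end{definition}

Below, $s$ is always smaller than a threshold that does not depend on $c$. The constants implied by $O(s)$ do not depend on $c$ either. The letter $K$ denotes constants that may depend on $s$, $c$ and the representation. Homomorphisms are Lipschitz for word lengths. So if $H\leq G$ is a quotient of a group with strong property (T), then $P_H$ exists for small $s$.

\begin{lemma}\label{basic}
If $P_H$ exists, then it is unique, $\check P_H=P_H$, and it acts on every representation $X$ as a projection on $X^H$. Suppose that $P_{H_1}$ and $P_{H_2}$ exist, and that $H_2=H'N$, where $H'\leq H_1$ and $N$ is a subgroup normalized by $H_1$. Then
$$P_{H_1}P_{H_2}=P_{H_2}P_{H_1}=P_{H_1N}.$$
\end{lemma}

\begin{proof}
If $P,P'$ are Kazhdan projections of $H$, then $\check P'P$ equals both $P$ and $\check P'$. This gives the first part. Since $\cB(H_1)$ preserves $X^N$, the image of $P_{H_1}P_{H_2}$ is fixed by $H_1N$. So this product is $P_{H_1N}$, and the anti-automorphism reverses it.
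\end{proof}

We use two standard facts from spectral theory. Here $X^\cU$ is the ultrapower along a free ultrafilter on $\mathbb N$.
\begin{itemize}
\item[(GH)] (Gelfand--Hille \cite{Hille}) If an invertible operator $u$ on a Banach space has spectrum $\{1\}$ and $\Vert u^n\Vert=o(|n|)$ as $|n|\to\infty$, then $u=1$.
\item[(U)] Countably many operators on $X$ have a non-zero common null vector in $X^\cU$ as soon as every finite subfamily has common approximate null vectors of norm one in $X^\cU$. This is a diagonal argument. In particular, if their common kernel $Z\subseteq X^\cU$ is preserved by $T\in B(X)$, then each boundary point of the spectrum of $T|_Z$ is an eigenvalue.
\end{itemize}
We also use that the elementary matrices $e_{ij}(n)$ and the translations of size $n$ have length $O(\log|n|)$ in $\SL_3(\Z)\ltimes\Z^3$.

The type of the spaces enters through the next lemma, as in \cite{Laf09}. Put $\ee(t)=e^{2\pi it}$. Let $\Sigma,\Sigma'$ be finite sets with their uniform probability measures, and let $\omega:\Sigma\times\Sigma'\to\mathbb C$. Denote by $[\omega]$ the supremum over $X\in\cE$ of the norm of
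$$L^2(\Sigma;X)\to L^2(\Sigma';X),\qquad (y_h)_h\mapsto(\E_h\,\omega(h,g)y_h)_g.$$

\begin{lemma}\label{fourier}
There are $\kappa,\theta,\alpha>0$ and positive integers $B,L$, depending only on $\cE$, with the following properties.
\begin{enumerate}
\item If $\Sigma$ is an abelian group and the $\omega(\cdot,g)$ are distinct characters, then $[\omega]\leq\kappa|\Sigma'|^{-\theta}$.
\item If $\Sigma$ consists of $N$ consecutive integers and $\Sigma'\subset\mathbb R/\Z$ is $\frac1{2N}$-separated, then $[\ee(hg)]\leq2e^{2\pi}\kappa|\Sigma'|^{-\theta}$.
\item Let $\vartheta_0,\vartheta_1,\dots$ be real, with $\operatorname{dist}(\vartheta_0,\Z)\geq\frac14$. If $L$ divides $k$, $\Sigma=\{0,\dots,B-1\}^k$, $\Sigma'=\{0,1\}^k$ and $\omega_k(h,g)=\ee(\sum_{a\geq b}\vartheta_{a-b}h_ag_b)$, then $[\omega_k]\leq e^{-3\alpha k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bourgain \cite{Bou} proved that for $X$ of non-trivial type there are $\kappa$ and $2\leq q<\infty$ such that $(\sum_\gamma\Vert\hat y(\gamma)\Vert^q)^{1/q}\leq\kappa\Vert y\Vert_{L^2(X)}$ on every compact abelian group. The constants are uniform on $\cE$, because $\cE$ is closed under $\ell^2$-sums. This gives (1) with $\theta=1/q$.

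For (2), we may take $\Sigma=\{0,\dots,N-1\}$. Write $g=(a+\delta)/N$ with $a\in\Z/N$ and $0\leq\delta<1$. Each $a$ occurs at most twice. Expand $\ee(\delta h/N)$ as a power series and apply Bourgain's inequality on $\Z/N$ to each term.

For (3), choose $L$ with $\kappa2^{-\theta L}\leq\frac14$ and put $\delta=1/(8\pi L^2)$. By Dirichlet's theorem, $\vartheta_0,\dots,\vartheta_{L-1}$ are within $\delta/Q$ of $\frac1Q\Z$ for some $Q\leq Q_0(L)$. For $h\in\{0,\dots,Q-1\}^L$, passing to these fractions changes $\omega_L$ by at most $\frac14$. The $2^L$ resulting characters of $(\Z/Q)^L$ are distinct, since the form is triangular with non-zero diagonal. So the bound on this box is $\frac12$. With $B=Q_0!$, translates of the box tile $\{0,\dots,B-1\}^L$, and therefore $[\omega_L]\leq\frac12$.

For general $k$, cut $h$ and $g$ into blocks of length $L$. The operator of $\omega_k$ applies $\omega_L$ to the first block of $h$, multiplies by a unimodular function of the first block of $g$ and the remaining blocks of $h$, and continues in the same way. Thus $[\omega_k]\leq2^{-k/L}$.
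\end{proof}

Write $H_d(R)=\EL_d(R)\ltimes R^d$. The induction starts with the next theorem. Its proof uses the shearing of a neighbourhood of $0$ in the dual torus, as in Burger's argument \cite{Bur}.

\begin{theorem}\label{base}
If $\SL_3(\Z)$ has strong property (T) with respect to $\cE$, then so does $H_3(\Z)$.
\end{theorem}

\begin{proof}
Let $X$ be universal and $P=P_{\SL_3(\Z)}$. A translation $p\in\Z^3$ has norm at most $K(1+|p|)^{O(s)}$. So Fourier series define an algebra homomorphism $f\mapsto\langle f\rangle$ from $C^\infty(\mathbb R^3/\Z^3)$ to $\cB$. Fix a smooth $\phi$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. For $w<\frac14$, view $\phi_w(t)=\phi(t/w)$ as a function on $\mathbb R/\Z$. Put $\Phi_N=\langle\prod_i\phi_{1/N}(\vartheta_i)\rangle$. Then $\varepsilon(\Phi_N)=1$, and $\Vert(1-p)\Phi_N\Vert\leq KN^{O(s)-1}$ for the basis translations $p$. It suffices to find $\beta=\beta(\cE)>0$ with
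\begin{equation}\label{dyadic}
\Vert(\Phi_N-\Phi_{2N})P\Vert\leq KN^{O(s)-\beta},
\end{equation}
since then $P\lim_n\Phi_{2^n}P$ is a Kazhdan projection.

Fix a large integer $M=M(\cE)\geq8$, and let $N$ be large. The difference $\Phi_N-\Phi_{2N}$ is a sum of boundedly many terms. Up to renaming the coordinates, each is an operator of norm at most $KN^{O(s)}$ times $\langle\psi(N\vartheta_1)\phi_{4/N}(\vartheta_2)\rangle$. Here $\psi$ is a fixed smooth function supported within $M^{-2}$ of a point $t_0$ with $\frac12\leq|t_0|\leq2$. For $\xi\in PX$ and $h\in\Z$, put
$$v_i(h)=\langle\psi(N\vartheta_1)\phi_{w_i}(\vartheta_2+h\vartheta_1)\rangle\xi,\qquad w_i=4M^i/N.$$
For $0\leq h\leq\sqrt N$, an elementary matrix of norm at most $KN^{O(s)}$ maps $v_0(h)$ to $v_0(0)$. We will find such an $h$ for which $v_0(h)$ is small.

Let $\mu$ be the probability measure on $\Z^3$ proportional to $(1+|p|/N^2)^{-10}$, and set $|v|_*^2=\sum_p\mu(p)\Vert pv\Vert^2$. This norm is within a factor $KN^{O(s)}$ of the original one. Lemma \ref{fourier} applies to it, as it comes from a subspace of $\ell^2(X)$. Moreover $|pv|_*\leq(1+|p|/N^2)^5|v|_*$. We claim that if $0\leq h\leq\sqrt N$ and $M^{i+1}\leq\sqrt N$, then
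\begin{equation}\label{digit}
|v_i(h+jM^i)|_*\leq\tfrac12|v_{i+1}(h)|_*\quad\text{for some }0\leq j<M.
\end{equation}

Put $v=v_{i+1}(h)$, $w=w_i$, $y=\langle\ee(\vartheta_1)\rangle$ and $z=\langle\ee(\vartheta_2+h\vartheta_1)\rangle$. Since $2w_i+3M^{i+1}/N\leq w_{i+1}$, comparison of supports gives
$$v_i(h+jM^i)=\sum_{a\in\Z}\hat\phi_w(a)z^ay^{ajM^i}v.$$
In what follows $C$ depends only on $\phi$ and $\cE$. We have $|\hat\phi_w(a)|\leq Cw(1+w|a|)^{-20}$, and the powers of $y$ and $z$ above have $*$-norm at most $(1+w|a|)^5$. For $\delta=1/(M^2N)$, the Fourier coefficients of $(\ee(t)-1)\phi_\delta(t)$ are at most $C\delta^2(1+\delta|a|)^{-20}$. Hence $|yv-\ee(t_0/N)v|_*\leq C\delta|v|_*$. By telescoping, replacing $y$ by the scalar $\ee(t_0/N)$ changes the sum by at most $CM^{-1}|v|_*$.

The points $jM^it_0/N$, $0\leq j<M$, are $w/8$-separated modulo $1$. Apply Lemma \ref{fourier}(2) on consecutive intervals of $\lceil4/w\rceil$ values of $a$ and add the results. This bounds the quadratic mean over $j$ of the modified sum by $CM^{-\theta}|v|_*$. For large $M$, \eqref{digit} follows.

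Let $M^n\leq\sqrt N<M^{n+1}$. Start from $v_n(0)$ and apply \eqref{digit} $n$ times. We obtain $0\leq h<M^n$ with $|v_0(h)|_*\leq2^{-n}|v_n(0)|_*\leq2^{-n}KN^{O(s)}\Vert\xi\Vert$. This proves \eqref{dyadic} with $\beta=\log2/(2\log M)$.
\end{proof}

\section{Angle and norm bounds for long products of projections}

In this section and the next, $R_0$ is a finitely generated commutative ring, $d\geq3$, and $H_d(R_0)$ is assumed to have strong property (T) with respect to $\cE$. Put $\Gamma=\EL_d(R_0)$, $V=R_0^d$ with basis $\bb_1,\dots,\bb_d$, and $R=R_0[x,x^{-1}]$. Let $\Lambda\leq\operatorname{GL}_2(\Z[x,x^{-1}])$ be generated by $\SL_2(\Z)$, $\sigma_1=\operatorname{diag}(x,1)$ and $\sigma_2=\operatorname{diag}(1,x)$. We work in the finitely generated group
$$\mathcal H=(\Lambda\times\Gamma)\ltimes(R^d\oplus R^d).$$
Write $u_1(v),u_2(v)$ for the translations by $(v,0),(0,v)$. Put $\sigma=\sigma_1\sigma_2$ and $l(h)=e_{12}(h)\in\Lambda$, so that
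$$l(h)u_2(v)l(h)^{-1}=u_1(hv)u_2(v).$$
For $D\subseteq\Z$, let $V_D=\bigoplus_{i\in D}x^iV$ and $M_D=u_1(V_D)u_2(V_D)$. If $D$ is finite, then by conjugation and Lemma \ref{basic} the groups $\Gamma u_1(V_D)$, $\Gamma u_2(V_D)$ and $\Gamma M_D$ have Kazhdan projections. We denote them by $P_1(D)$, $P_2(D)$ and $P(D)=P_1(D)P_2(D)$. They all commute. With $B,\alpha$ as in Lemma \ref{fourier}, let
$$\Omega_k=\Big\{\sum_{i=1}^kh_ix^i:h_i\in\{0,\dots,B-1\}\Big\}.$$
By Horner's scheme, $l(h)$ has length $O(k)$ for $h\in\Omega_k$.

\begin{theorem}\label{long}
For small $s$, the following hold in every representation $X$ of $\mathcal H$.
\begin{enumerate}
\item If the vectors $\eta_h$, $h\in\Omega_k$, are fixed by $\Gamma M_{[-k,0)}$ and killed by $P_1(\{0\})$, then
$$\Vert\E_{h\in\Omega_k}l(h)\eta_h\Vert\leq Ke^{-\alpha k}\max_h\Vert\eta_h\Vert.$$
\item For every interval $D\subseteq[-k,k]$ we have $\Vert P(D)\Vert\leq Ke^{O(s)k}$.
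\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (1)]
\textbf{Step 1:} We express the average as a power of one operator. On $\bX=L^2(\{0,\dots,B-1\}^{\mathbb N};X)$, with $\mathcal H$ acting pointwise, define
$$(SF)(\nu)=\E_{0\leq j<B}\,\sigma_2l(jx)F(j\nu),$$
where $j\nu$ is the sequence $\nu$ preceded by $j$. As $l(h)\sigma_2=\sigma_2l(xh)$, we get
\begin{equation}\label{power}
(S^kF)(\nu)=\sigma_2^k\,\E_{h\in\Omega_k}l(h)F(h_1\dots h_k\nu).
\end{equation}
The operator $S$ commutes with $\Gamma$ and $u_1(R^d)$, hence with the projection $\Pi=P_\Gamma-P_1(\{0\})$. Let $\bX_{a,b}$ be the space of vectors fixed by $u_1(V_{[-a,0)})u_2(V_{[-b,0)})$. It is preserved by $\Pi$, and $S\bX_{a,b}\subseteq\bX_{a,b-1}$ for $1\leq b\leq a$. Let $Z\subseteq\bX^\cU$ be the space of vectors fixed by $M_{(-\infty,0)}$. It is preserved by $S$, $\Gamma$ and $u_1(R^d)$.

\textbf{Step 2:} The spectral radius of $S$ on $\Pi Z$ is smaller than $e^{-2\alpha}$. We may assume $\Pi Z\neq0$. Let $z$ be a spectral value of maximal modulus and put $Z_z=Z\cap\ker(S-z)$. By (U), $\Pi Z_z\neq0$, so $u_1(V)$ acts non-trivially on $Z_z$. Since $\bb_1$ generates the $\Gamma$-module $V$, the operator $u_1(\bb_1)$ is not the identity on $Z_z$. Its spectrum lies in the unit circle, so by (GH) and (U) it has an eigenvalue different from $1$ there.

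Applying (U) successively to the elements of the countable abelian group $u_1(R^d)$, we find a unit vector $F\in Z_z$ and a character $\chi$ of $R^d$ with $u_1(v)F=\chi(v)F$ and $\chi(\bb_1)\neq1$. The character is unitary, because $u_1(nv)$ has logarithmic length in $n$. The $\Gamma$-orbit of $\bb_1$ contains all the vectors $\bb_2+n\bb_1$. So after moving $F$ by an element of $\Gamma$, we may assume that $\chi(\bb_1)=\ee(\vartheta_0)$ with $\operatorname{dist}(\vartheta_0,\Z)\geq\frac14$.

Let $g$ run over the sums $\sum_{b=1}^kg_bx^{-b}\bb_1$ with $g_b\in\{0,1\}$. Each $u_2(g)$ has length $O(k)$ and fixes $F$. Define an operator on $\bX$ by
$$(S_kF')(\nu)=\sigma_2^k\,\E_g\,u_2(g)\,\E_{h\in\Omega_k}\,\chi(hg)l(h)F'(h_1\dots h_k\nu).$$
Since $u_2(g)l(h)=l(h)u_1(-hg)u_2(g)$, we have $S_kF=S^kF=z^kF$. The character $\chi$ is trivial on $V_{(-\infty,0)}$, so $\chi(hg)$ has the form in Lemma \ref{fourier}(3). Therefore $|z|^k\leq\Vert S_k\Vert\leq Ke^{O(s)k-3\alpha k}$ whenever $L$ divides $k$. For small $s$ this gives $|z|<e^{-2\alpha}$.

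\textbf{Step 3:} Choose $N$ with $\Vert S^N|_{\Pi Z}\Vert<e^{-2\alpha N}$. There is $a$ such that $S^N$ has norm at most $e^{-2\alpha N}$ on $\Pi\bX_{a,a}$. Otherwise, counterexamples for $a=1,2,\dots$ would define a vector of $\Pi Z$ contradicting the choice of $N$. If $F\in\Pi\bX_{k,k}$, then $S^iF\in\Pi\bX_{a,a}$ for all $i\leq k-a$. Hence $\Vert S^kF\Vert\leq Ke^{-2\alpha k}\Vert F\Vert$. Apply this to the function $F(h_1\dots h_k\nu)=\eta_h$, and use \eqref{power} and $\Vert\sigma_2^{-k}\Vert\leq ce^{O(s)k}$.
\end{proof}

\begin{proof}[Proof of (2)]
Put $T=P(\{0\})\sigma$, so that $T^k=P([0,k))\sigma^k$. If $T$ has spectral radius at most $1$, we are done after conjugating by powers of $\sigma$. So let the spectral radius be $e^\lambda$ with $\lambda>0$. For intervals $D\subseteq[-k,k]$ we then have
\begin{equation}\label{rate}
\Vert P(D)\Vert\leq e^{\lambda|D|+O(s)k+o(k)},
\end{equation}
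and we must show that $\lambda\leq O(s)$. Replacing $X$ by $X^\cU$, choose a unit vector $v$ with $Tv=zv$ and $|z|=e^\lambda$.

\textbf{Step 1:} Since $v=z^{-k}T^kv$ for all $k$, the vector $v$ is fixed by $\Gamma M_{[0,\infty)}$. Fix a large $k$, and put $w=\sigma^kv$ and $P=P([0,k))$. Then $w$ is fixed by $M_{[k,\infty)}$ and $Pw=z^kv$.

For $h\in\Z[x]$, the element $l(h)$ normalizes $M_{[0,\infty)}$ and $M_{[k,\infty)}$. Let $P'=l(h)Pl(h)^{-1}$. Both $Pw$ and $P'w$ are fixed by $\Gamma M_{[0,\infty)}$, and $P,P'$ commute by Lemma \ref{basic}. So $P'w=PP'w=P'Pw=Pw$. Averaging gives
\begin{equation}\label{average}
z^kv=\E_{h\in\Omega_{\lfloor k/2\rfloor}}\,l(h)Pl(h)^{-1}w.
\end{equation}

\textbf{Step 2:} We write $P$ as a shorter product minus terms to which (1) applies. Let $0<\delta\leq\frac14$, $j=\lfloor\delta k\rfloor$ and $\gamma=e_{21}(x^j)\in\Lambda$. Put $F=\gamma P([0,k-j))\gamma^{-1}$. This is the Kazhdan projection of $\Gamma N$, where $N$ is generated by
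$$u_2(x^ia)\quad\text{and}\quad u_1(x^ia)u_2(x^{i+j}a),\qquad a\in V,\ 0\leq i<k-j.$$
Thus $M_{[0,k-2j)}\leq N\leq M_{[0,k)}$. For $k-2j\leq i\leq k$, the product $F_i=FP([k-2j,i))$ is the Kazhdan projection of $\Gamma NM_{[0,i)}$. In particular, $F_{k-2j}=F$ and $F_k=P$.

If $i<k$, the group $NM_{[0,i)}$ contains $u_1(x^{i-j}a)$ and $u_1(x^{i-j}a)u_2(x^ia)$ for every $a\in V$. It therefore contains $u_2(x^iV)$, and $F_{i+1}=F_iP_1(\{i\})$. Consequently
\begin{equation}\label{telescope}
P=F-\sum_{i=k-2j}^{k-1}F_i\big(1-P_1(\{i\})\big).
\end{equation}

\textbf{Step 3:} By \eqref{rate}, and up to factors $e^{O(s)k+o(k)}$, the norm of $F$ is at most $e^{\lambda(k-j)}$ and the norm of each summand is at most $e^{\lambda(k+j)}$. The image of the $i$-th summand is fixed by $\Gamma M_{[0,i)}$ and killed by $P_1(\{i\})$, and $i\geq k/2$. As $\sigma$ commutes with $l(h)$, part (1) applies after translation by $\sigma^{-i}$. Substituting \eqref{telescope} in \eqref{average}, we get
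$$e^{\lambda k}\leq e^{O(s)k+o(k)}\big(e^{\lambda(k-j)}+e^{\lambda(k+j)-\alpha k/2}\big).$$
Let $k\to\infty$. Then $\min\{\lambda\delta,\alpha/2-\lambda\delta\}\leq O(s)$, uniformly in $\delta$. The choice $\delta=\min\{\frac14,\frac\alpha{4\lambda}\}$ gives $\min\{\lambda,\alpha\}\leq O(s)$. For small $s$ this means $\lambda\leq O(s)$.
\end{proof}

\section{Uniform convergence of products of root projections}

\begin{definition}
A finitely generated commutative ring $A$ is $n$-rigid, $n\geq3$, if there is $s>0$ such that for every $c$ there is $T\in C_{s,c}(H_n(A))$ with $\varepsilon(T)=1$ and $uT=T$ for all $u\in A^n$.
\end{definition}

\begin{theorem}\label{hexagon}
If $H_d(R_0)$ has strong property (T) with respect to $\cE$, then $R=R_0[x,x^{-1}]$ is $6d$-rigid and the polynomial ring $R_0[y]$ is $12d$-rigid.
\end{theorem}

We realize $H_{6d}(R)$ by matrices indexed by $J_0\sqcup J_1\sqcup J_2\sqcup J_3$. Here $J_0=\{0\}$, the translations occupy row $0$, and each of $J_1,J_2,J_3$ consists of two \emph{halves} of size $d$. Let $\bG\cong\Gamma^6$ be the block diagonal group of the six halves. For $j\neq0$ and $i\neq j$, let $U_{ij}^a$ be generated by the $e_{rr'}(f)$ with $r\in J_i$, $r'\in J_j$ and $f\in\sum_{|t|\leq a}x^tR_0$. We work in a universal representation.

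Fix distinct $j,p\in\{1,2,3\}$, and let $\Gamma'\leq\bG$ be the diagonal copy of $\Gamma$ on the four halves of $J_j\cup J_p$. Let $\Delta\neq\Delta'$ be two of these halves and let $r\notin J_j\cup J_p$. These data give a homomorphism $\varphi:\mathcal H\to H_{6d}(R)$. It puts the translations $u_1,u_2$ in row $r$ and in the columns $\Delta,\Delta'$ respectively, and maps $\Gamma$ onto $\Gamma'$. It realizes the action of $\Lambda$ by block matrices on $\Delta\cup\Delta'$, with the determinant corrected by a diagonal entry outside $\{0,r\}\cup J_j\cup J_p$. The only off-diagonal block of $\varphi(l(h))$ is the scalar $-h$ in position $(\Delta',\Delta)$.

Take $\Delta\cup\Delta'=J_j$ and $p\notin\{0,i,j\}$. Multiply the images of $P([-a,a])$ over all $r\in J_i$, and then multiply by $P_{\bG}$. By Lemma \ref{basic}, the result is the Kazhdan projection $Q_{ij}^a$ of $\bG U_{ij}^a$. By Theorem \ref{long}(2),
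\begin{equation}\label{Qnorm}
\Vert Q_{ij}^a\Vert\leq Ke^{O(s)a}.
\end{equation}

\begin{lemma}\label{move}
Let $i,j,p$ be distinct, with $j,p\neq0$. If $k\leq a,b,t\leq10k$ and $t\leq a+b-k$, then both
$$Q_{jp}^b(Q_{ip}^t-Q_{ip}^{t+1})Q_{ij}^a\quad\text{and}\quad Q_{ij}^a(Q_{ip}^t-Q_{ip}^{t+1})Q_{jp}^b$$
have norm at most $Ke^{(O(s)-\alpha)k}$.
\end{lemma}

\begin{proof}
The anti-automorphism exchanges the two products, so we treat the first. Let $\eta$ be in the image of $(Q_{ip}^t-Q_{ip}^{t+1})Q_{ij}^a$, a product of commuting projections. Then $\eta$ lies in the space $Y$ of vectors fixed by $\Gamma'U_{ij}^aU_{ip}^t$.

Fix a half $\Delta'\subset J_j$. Let $E_1,\dots,E_N$ be the projections $\varphi(P_1(\{\pm(t+1)\}))$, for all $r\in J_i$, both halves $\Delta\subset J_p$ and both signs. There are at most $8d$ of them. They commute, preserve $Y$ and have norm at most $Ke^{O(s)k}$. Moreover $E_1\cdots E_NQ_{ip}^t=Q_{ip}^{t+1}$, so their product kills $\eta$. Hence $\eta$ is the sum of the vectors
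$$\eta_q=(1-E_q)E_{q-1}\cdots E_1\eta\in Y\cap\ker E_q.$$

Consider one $\eta_q$ and the corresponding $\varphi$. By the automorphism $x\mapsto x^{-1}$ of $\mathcal H$, we may assume that the sign is $+$. Put $t'=\min\{a,t\}$ and $\tau=\sigma_1^{t+1}\sigma_2^{t'+1}$. Then $\varphi(\tau)^{-1}\eta_q$ satisfies the hypothesis of Theorem \ref{long}(1), and $\tau l(h)\tau^{-1}=l(x^{t-t'}h)$. Therefore
$$\Vert\E_{h\in\Omega_k}\varphi(l(x^{t-t'}h))\eta_q\Vert\leq Ke^{(O(s)-\alpha)k}\Vert\eta\Vert.$$
Since $t-t'+k\leq b$, the group elements in this average lie in $U_{jp}^b$ and are absorbed by $Q_{jp}^b$. Multiply by $Q_{jp}^b$, sum over $q$ and use \eqref{Qnorm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hexagon}]
\textbf{Step 1:} For a string $a_1\dots a_6$ of digits in $\{1,2,3,4\}$, put
\begin{align*}
F(a_1\dots a_6)&=Q_{12}^{a_1k}Q_{13}^{a_2k}Q_{23}^{a_3k}Q_{21}^{a_4k}Q_{31}^{a_5k}Q_{32}^{a_6k},\\
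F'(a_1\dots a_6)&=Q_{23}^{a_1k}Q_{13}^{a_2k}Q_{12}^{a_3k}Q_{32}^{a_4k}Q_{31}^{a_5k}Q_{21}^{a_6k}.
\end{align*}
In both products, each interior factor stands between its neighbours as in Lemma \ref{move}. So we may change an interior digit, provided that its old and new values are smaller than the sum of its neighbours. By \eqref{Qnorm}, the error is at most $Ke^{-\alpha k/2}$ for small $s$.

If $a_2\geq a_1+a_3$ and $a_5\geq a_4+a_6$, then by Lemma \ref{basic} the first three factors multiply to a Kazhdan projection, and so do the last three. In this case $F(a_1\dots a_6)=F'(a_3a_2a_1a_6a_5a_4)$. Now perform the moves
\begin{align*}
F:\quad&121121\to122121\to122321\to123321\\
&\to133321\to133331\to132331\to132231,\\
F':\quad&231132\to233132\to233332\to243332\\
&\to243342\to242342\to242242.
\end{align*}
We have $F(132231)=F'(231132)$ and $F'(242242)=F(242242)$. So $W_k=F(121121)$ satisfies $\Vert W_{2k}-W_k\Vert\leq Ke^{-\alpha k/2}$. Along the powers of $2$, the $W_k$ converge to a limit $W$, with $\Vert W-W_k\Vert\leq Ke^{-\alpha k/2}$. For every $a$, the limit is left invariant under $\bG$, $U_{12}^a$ and $U_{13}^a$, and right invariant under $\bG$ and $U_{21}^a$.

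\textbf{Step 2:} Put $Q^k=Q_{01}^kQ_{02}^kQ_{03}^k$, where the factors commute, and $T_k=WQ^kW$. We have $W=WQ_{21}^k=Q_{12}^kW=Q_{13}^kW$. Apply Lemma \ref{move} with $(i,j,p)=(0,2,1)$, $(0,1,2)$ and $(0,1,3)$ to raise the three exponents in turn. This gives $\Vert T_{k+1}-T_k\Vert\leq Ke^{-\alpha k/2}$. So $T_k$ converges to some $T$ with $\varepsilon(T)=1$.

Let $u$ be a translation, and let $k$ be a power of $2$ such that the exponents of $x$ in $u$ lie in $[-k,k]$. The element $W_k$ is a limit of linear combinations of matrices in $\EL_{6d}(R)$ with exponents in $[-8k,8k]$. Hence $uW_kQ^{9k}=W_kQ^{9k}$. By \eqref{Qnorm}, $\Vert(W-W_k)Q^{9k}W\Vert\to0$, and so $uT=T$. Thus $R$ is $6d$-rigid.

\textbf{Step 3:} The ring $R$ is free with basis $1,x$ over the polynomial ring $R_0[y]$, where $y=x+x^{-1}$. Restriction of scalars gives a homomorphism $H_{6d}(R)\to H_{12d}(R_0[y])$ that is bijective on translations. The image of $T$ shows that $R_0[y]$ is $12d$-rigid.
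\end{proof}

\section{From rigid rings to strong property (T)}

\begin{theorem}\label{synthesis}
Let $R$ be a finitely generated commutative ring that is $d$-rigid, and let $n\geq3d$. Then $\EL_n(R)$ and $H_n(R)$ have strong property (T) with respect to $\cE$.
\end{theorem}

Note first that $R$ is $d'$-rigid for all $d'\geq d$. Indeed, multiply the elements $T$ attached to subsets of size $d$ that cover $\{1,\dots,d'\}$. Each factor commutes with the translations in the coordinates outside its subset, so the product is invariant under all translations. It is therefore enough to treat $G=\EL_n(R)$, since $P_GT$ is then a Kazhdan projection of $H_n(R)$.

For $S\subseteq\{1,\dots,n\}$, let $L_S\leq G$ be the elementary group on the indices $S$. For an ideal $I$, let $L_S(I)$ be the normal closure in $L_S$ of its elementary matrices with entries in $I$, and define $G(I)$ likewise. We need two known facts.
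\begin{itemize}
\item The group $G(I)$ is generated by the elements $e_{ji}(r)e_{ij}(a)e_{ji}(-r)$ with $a\in I$, $r\in R$ \cite{VS}.
\item If $R/I$ is finite and $|S|\geq4$, then $L_S/L_S(I)$ is finite. Indeed, it is a quotient of the Steinberg group $\operatorname{St}_{|S|}(R/I)$. That group is a perfect central extension of a finite group \cite{vdK}, hence finite by Schur's theorem.
\end{itemize}
For disjoint $S,J$, let $U^+(S,J)$ be generated by the $e_{aj}(R)$, and $U^-(S,J)$ by the $e_{ja}(R)$, with $a\in S$, $j\in J$. For a subgroup $U$ and a representation $X$, let $N(U)$ be the closed span of $(1-U)X$.

\begin{lemma}\label{canonical}
Let $|J|\geq d$ and $U=U^\pm(S,J)$. There is $E=E^\pm(S,J)\in\cB(L_JU)$ that commutes with $L_S$ and satisfies $\varepsilon(E)=1$ and $uE=Eu=E$ for all $u\in U$. Moreover, there is $\tau\in\cB(L_J)$ with $(E-\tau)X\subseteq N(U)$ for every representation $X$.
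\end{lemma}

\begin{proof}
The group $U$ is a product of $|S|$ subgroups normalized by $L_J$, each of which generates with $L_J$ a copy of $H_{|J|}(R)$. The product $T$ of the corresponding elements has augmentation $1$ and image in $X^U$. It comes from the completed group ring of $L_JU$ itself, so it has an image $t\in\cB(L_J)$ under the retraction $L_JU\to L_J$. The operators $T$ and $t$ agree on $X^U$ and on $X/N(U)$, and so do $\check T$ and $\check t$. Also, $\check T$ kills $N(U)$. Hence
$$E:=\check TT=\check tT=\check Tt$$
is invariant under $U$ on both sides, and we can take $\tau=\check tt$. An element $g\in L_S$ commutes with $t,\check t$ and preserves $X^U$ and $N(U)$. Therefore
$$gEg^{-1}=\check tgTg^{-1}=\check TgTg^{-1}=\check Tgtg^{-1}=E.\qedhere$$
\end{proof}

\begin{lemma}\label{level}
Let $|S|,|J|\geq d$, and let $A$ be the product of $E^+(S,J)$ and $E^-(S,J)$ in either order. For small $s$, every representation $X$ and every $\lambda>0$, there is an ideal $I$ of finite index in $R$ with the following property. If $Av_{N+1}=v_N$ for all $N\geq0$ and $\sup_N\lambda^{-N}\Vert v_N\Vert<\infty$, then $v_0$ is fixed by $L_S(I)$.
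\end{lemma}

\begin{proof}
\textbf{Step 1:} Let $Z$ be the Banach space of all such sequences, normed by the supremum above. We may assume $Z\neq0$. An operator $f$ that commutes with $A$ acts on $Z$ termwise, with $\Vert f\Vert_Z\leq\Vert f\Vert$ and $\Vert f\Vert_Z\leq\lambda\Vert fA\Vert$. In particular $L_S$ acts on $Z$. Fix distinct $a,b\in S$ and $j\in J$. The set $I$ of all $r$ such that $e_{ab}(r)$ acts trivially on $Z$ is an ideal, and $L_S(I)$ acts trivially. We must show that $R/I$ is finite.

Let $\chi$ be a character of the commutative Banach algebra generated by $e_{ab}(R)$ in $B(Z)$, viewed as a character of $(R,+)$. For fixed $r$, the norm of $e_{ab}(qr)=[e_{aj}(q),e_{jb}(r)]$ grows at most like $|q|^{O(s)}$, $q\in\Z$. So $\chi$ is unitary, and by (GH),
\begin{equation}\label{inI}
r\in I\quad\text{whenever }\chi(r)=1\text{ for all such }\chi.
\end{equation}
If $A=E^+E^-$, the commutator relation gives $e_{ab}(-hg)A=E^+e_{jb}(g)e_{aj}(h)E^-$. If $A=E^-E^+$, it gives $e_{ab}(-hg)A=E^-e_{aj}(g)e_{jb}(-h)E^+$. Let $h,g$ run over finite families in $R$ for which these elementary matrices have length at most $\ell_0$. The element $f=\E_{h,g}\chi(hg)e_{ab}(-hg)$ has $\chi(f)=1$, and so
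\begin{equation}\label{test}
1\leq\lambda\Vert fA\Vert\leq Ke^{2s\ell_0}[\chi(hg)],
\end{equation}
with $K$ independent of $\chi$ and of the families.

\textbf{Step 2:} The ideal $I$ contains a positive integer. Write $\chi(1)=\ee(\vartheta)$, and let $q$ be the denominator of a continued fraction convergent of $\vartheta$. The points $g\vartheta$, $0\leq g<q$, are $\frac1{2q}$-separated modulo $1$. Take $0\leq h,g<q$ in \eqref{test}. Lemma \ref{fourier}(2) gives $1\leq Kq^{O(s)-\theta}$, so $q\leq q_0$ with $q_0$ independent of $\chi$. Thus $\vartheta$ is rational with denominator at most $q_0$, and $q_0!\in I$ by \eqref{inI}.

\textbf{Step 3:} Suppose that $R/I$ is infinite. Since $R$ is Noetherian, some minimal prime $\mathfrak p$ over $I$ has infinite index, and $\mathfrak p=\{r:rr_0\in I\}$ for some $r_0\in R$. By Step 2, the domain $R/\mathfrak p$ has characteristic $p>0$. It is infinite and finitely generated, so some $x\in R$ is transcendental over $\mathbb F_p$ modulo $\mathfrak p$. Write $\chi(r_0x^i)=\ee(c_i/p)$ with $c_i\in\mathbb F_p$.

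The upper left entry of $\left(\begin{smallmatrix}x&-1\\1&0\end{smallmatrix}\right)^i$ is a monic polynomial $f_i(x)$ of degree $i$. The sums $f=\sum_{i<k}n_if_i$ with $0\leq n_i<p$ represent all polynomials of degree less than $k$ modulo $p$. By Horner's scheme in $\EL_2(R)\ltimes R^2$, followed by one commutator, an elementary matrix with entry $f(x)$ has length $O(k\log p)$. The implied constant is independent of $c$, because we may take $x$ from a fixed generating set of $R$. For the entry $r_0f(x)$ the length is at most twice as large, plus a constant depending on $r_0$.

Take these two families in \eqref{test}. If the Hankel matrix $(c_{i+i'})_{0\leq i,i'<k}$ is invertible, then Lemma \ref{fourier}(1) gives $1\leq Kp^{(O(s)-\theta)k}$. So these matrices are singular for all $k>k_0$, with $k_0$ independent of $\chi$. By Kronecker's theorem on Hankel determinants, $(c_i)$ satisfies a monic linear recurrence of order at most $k_0$. Let $F$ be an integer lift of the product of all monic polynomials over $\mathbb F_p$ of degree at most $k_0$. Then $\chi(r_0F(x))=1$ for all $\chi$. By \eqref{inI}, $F(x)\in\mathfrak p$, which contradicts the choice of $x$.
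\end{proof}

\begin{proof}[Proof of Theorem \ref{synthesis}]
Split $\{1,\dots,n\}$ into three sets of size at least $d$, denoted $1,2,3$, and write $23$ for the union of $2$ and $3$, etc. Put $H=L_{23}$ and $A=E^+(23,1)E^-(23,1)$. Let $Y=X^\cU$, where $X$ is universal.

\textbf{Step 1:} We factor $A$ on $Y^H$ in a second way. Let $U=U^+(23,1)$, and let $\tau\in\cB(L_1)$ correspond to $E^+(23,1)$ in Lemma \ref{canonical}. The element $E'=E^-(12,3)E^-(1,2)$ lies in $\cB(HU)$ and has augmentation $1$. Its factors commute, because the second lies in $\cB(L_{12})$. Hence $E'$ is right invariant under $U$, so it kills $N(U)$. For $v\in Y^H$, the vector $E^+(23,1)v$ is fixed by $HU$. Therefore
$$E^+(23,1)v=E'E^+(23,1)v=E'\tau v=E^-(12,3)D^+v,$$
where $D^+=E^-(1,2)\tau\in\cB(L_{12})$. The same holds with all signs reversed. Both factors of $A$ preserve $Y^H$, so on $Y^H$ we have
$$A=A'D,\qquad A'=E^-(12,3)E^+(12,3),\quad D=D^+D^-,$$
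and $D$ commutes with $A'$.

\textbf{Step 2:} There is an ideal $I$ of finite index such that the following holds whenever $Aw_{N+1}=w_N$ in $Y$ and $\Vert w_N\Vert=O(2^N)$:
\begin{equation}\label{fixed}
w_0\in Y^{H(I)},\quad\text{and }w_0\in Y^{G(I)}\text{ if all }w_N\text{ lie in }Y^H.
\end{equation}
The first assertion is Lemma \ref{level}. For the second, the vectors $v_N=D^Nw_N$ satisfy $A'v_{N+1}=v_N$ by Step 1. Apply Lemma \ref{level} to $A'$ with $\lambda=2\Vert D\Vert$. After shrinking $I$, the vector $w_0$ is fixed by $L_{12}(I)$, and in the same way by $L_{13}(I)$. Each of the generators of $G(I)$ listed above lies in $L_{12}(I)$, $L_{13}(I)$ or $L_{23}(I)$. This proves \eqref{fixed}.

\textbf{Step 3:} Let $\mu$ be the average over a transversal of $H/H(I)$. It commutes with $A$ and projects $Y^{H(I)}$ on $Y^H$. Since $G/G(I)$ is finite, $A$ has finitely many eigenvalues on $Y^{G(I)}$. Let $\rho$ be a polynomial with $\rho(1)=1$ that vanishes at those different from $1$. Choose $N$ such that $\Vert\mu\Vert\,|\rho(z)z^N|\leq\frac12$ for $|z|\leq\frac12$, and put $f=\mu\rho(A)A^N$.

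Let $v\in Y$ be a common eigenvector, with $Av=zv$ and $\mu v=z'v$. If $|z|\geq\frac12$, then $v\in Y^{H(I)}$ by \eqref{fixed}. If in addition $z'\neq0$, then $v\in Y^H$ and $z'=1$, so $v\in Y^{G(I)}$, and $\rho(z)=0$ unless $z=1$. Thus in all cases either $z=z'=1$, or the eigenvalue of $f$ on $v$ has modulus at most $\frac12$.

By (U), each boundary point of the spectrum of $f$ is its eigenvalue on such a common eigenvector. So this spectrum lies in $\{|\zeta|\leq\frac12\}\cup\{1\}$. The Riesz projection $\Pi$ of $f$ at $1$ is a limit of polynomials in $f$ by Runge's theorem. Hence $\Pi\in\cB$ and $\varepsilon(\Pi)=1$.

By (U) and the same dichotomy, both $A$ and $\mu$ have spectrum $\{1\}$ on $\Pi Y$. So \eqref{fixed} applies to the backward $A$-orbit of every vector of $\Pi Y$. It first gives $\Pi Y\subseteq Y^{H(I)}$. As $\mu$ is invertible on $\Pi Y$, we get $\Pi Y\subseteq Y^H$, and then $\Pi Y\subseteq Y^{G(I)}$. Multiplying $\Pi$ on the left by the average over a transversal of $G/G(I)$ gives a Kazhdan projection of $G$.
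\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $R_m=\Z[x_1,\dots,x_m]$ and $d_m=3\cdot36^m$. By Theorem \ref{base}, $H_3(\Z)$ has strong property (T) with respect to $\cE$. If $H_{d_{m-1}}(R_{m-1})$ has it, then $R_m$ is $12d_{m-1}$-rigid by Theorem \ref{hexagon}. By Theorem \ref{synthesis}, $\EL_n(R_m)$ and $H_n(R_m)$ then have it for all $n\geq36d_{m-1}=d_m$. This completes the induction. The groups in the statement are quotients of these.
\end{proof}

\end{document}
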